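\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{The Query Complexity of Every Eigenvector\\ of a Perturbed Ginibre Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
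Let $M$ be a $d\times d$ real or complex Ginibre matrix with a perturbation of bounded rank and norm. We determine how well each eigenvector of $M$ can be approximated from $T$ adaptive products with $M$ and $M^*$. We show that: (i) up to a factor polynomial in $d$, the optimal error at the eigenvalue $\lambda$ is $\prod_{k\le T}\min\{1,\sqrt{1-k/d}/|\lambda|\}$, and a single Arnoldi run attains it at all eigenvalues; (ii) inside the circular law the error drops from $d^{-o(1)}$ to exponentially small at $T=(1-|\lambda|^2+o(1))d$, so that for $k$ proportional to $d$ the $k$-th eigenvector costs $(1+o(1))k$ queries; (iii) for a known perturbation of arbitrary rank there is a similar explicit curve for linear systems, and preconditioned GMRES attains it.

The upper and lower bounds come from one quantity, the degree of $\det(M-z)$ as a polynomial in the Gaussian entries. The proof also gives an anti-concentration inequality for linear combinations of Gaussian minors whose exponent does not depend on the degree.
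\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The eigenvalues of a large i.i.d.\ matrix fill a disk, and a perturbation of bounded rank and norm only adds a few outliers \cite{TV,Tao}. Chen and Zhang \cite{CZ} turned this picture into a computational lower bound. For $M=G+\lambda uu^*$ with $G$ a Ginibre matrix, they proved that approximating the top eigenvector takes $\Omega(\log d/\operatorname{gap})$ products with $M$, which matches the power method. Their theorem concerns one outlier, a fixed gap, and algorithms that cannot multiply by $M^*$.

In this paper we ask for the cost of all $d$ eigenvectors, with $M^*$ allowed. It turns out that the circular law has to be learned from the outside in. After $T$ queries, the eigenvalues outside the circle of radius $\sqrt{1-T/d}$ can be known to exponential accuracy, together with their eigenvectors. There are about $T$ of them. Not one eigenvector inside that circle can be found, even if the whole budget is spent on it.

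\paragraph{Article Structure.} The rest of this section describes the results, the techniques and earlier work. Section~\ref{sec:minors} contains the random matrix results. Section~\ref{sec:lower} applies them to query lower bounds, and Section~\ref{sec:upper} gives the matching upper bounds. Deferred proofs are in Section~\ref{sec:missing}, and Section~\ref{sec:summary} concludes.

\subsection{Properties of Minors of Perturbed Gaussian Matrices}

Let $M=A+G$, where $A$ is any matrix of bounded norm. The determinant and the adjugate of $M-z$ are linear combinations of minors of $G$. We prove three facts about such combinations.
\begin{enumerate}[(i)]
\item \textbf{Anti-concentration}: With high probability, a linear combination of minors is within a polynomial factor of its $L^2$ norm, whatever its degree (Theorem~\ref{thm:moments}).
\item \textbf{Degree of the Determinant}: The $L^2$ mass of $\det(M-z)$ is concentrated on degrees near $\eta d$, where $\eta$ solves an explicit scalar equation. For $A$ of bounded rank, $\eta=(1-|z|^2)_++o(1)$ (Theorem~\ref{thm:degree}).
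\item \textbf{Stability under Queries}: A query lowers the degree by at most one, and the mass in high degrees survives any adaptive sequence of queries up to a polynomial factor (Proposition~\ref{prop:adaptive}).
\end{enumerate}

\subsection{Application: Optimal Bounds for Eigenvector Approximation}

For $0\le T<d$ and $z\in\C$ define
\begin{equation}\label{eq:rho}
\rho_T(z)=\prod_{k=0}^{T}\min\left\{1,\frac{\sqrt{1-k/d}}{|z|}\right\},\qquad \rho_T(0)=1 .
\end{equation}

\begin{thm}[Main theorem, informally]\label{thm:informal}
Let $M=A+G$, with $A$ of bounded rank and norm, and let $T\le d-3$. The following hold with probability $1-o(1)$, simultaneously for all eigenvalues $\lambda$ of $M$ and their unit eigenvectors $u$.
\begin{enumerate}[(i)]
\item The Krylov space of dimension $T$ with a random start is within distance $d^{C}\rho_T(\lambda)$ of $u$.
\item For any given randomized adaptive algorithm that makes $T$ products with $M$ or $M^*$, the span of the vectors it multiplies by $M$ is at distance at least $d^{-C}\rho_T(\lambda)$ from $u$. This holds even if it is told $A$ and $\lambda$.
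\item Fix $\varepsilon,\delta>0$. If $T\le(1-|\lambda|^2-\varepsilon)d$, the output of any given $T$-query algorithm is at distance at least $d^{-\delta}$ from $u$.
\end{enumerate}
\end{thm}

The formal version is Corollary~\ref{cor:main}. The lower bounds behind it hold for $A$ of any rank (Theorems~\ref{thm:linear}--\ref{thm:bulk}). For the linear system $(A+G)x=b$ they are matched for every $A$ of bounded norm, by GMRES preconditioned with $A$.

\paragraph{Comparison with the Known Lower Bounds}
The likelihood ratio method of \cite{SER,CZ} bounds the growth of the overlap with a planted vector by a geometric sequence. It is designed for eigenvalues outside the bulk. Simulation by block Krylov methods \cite{Chewi} gives worst-case bounds for linear systems that are tight up to constants \cite{DEM,CEMMU}, but it needs $d$ to be much larger than $T$.

Bounds linear in $d$ are known for the least eigenvalue of a Wishart matrix \cite{BHSW}, and for one-sided solvers on a Haar orthogonal matrix \cite{DEM}. The closest result is Theorem~4.1 of Derezi\'nski, Mahoney, Meyer and Musco \cite{DMMM}: if $\|A\|_2\le1/3$, solving $(A+G)x=b$ to constant accuracy takes $\Omega(d)$ two-sided queries. We work at inverse polynomial and higher accuracy. There we obtain the exact constant in front of $d$, for every bounded $A$, and the whole error curve beyond the threshold. Because of the polynomial factors, our theorems do not imply the constant-accuracy statements of \cite{CZ,DMMM}.

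\paragraph{Techniques}
The solution of $(S+G)x=b$ is parallel to $h=\adj(S+G)b$. Split $h$ by its degree in $G$. The part of degree less than $T$ lies in a Krylov space of dimension $T$, so the Krylov error is at most the relative size of the remaining part. We show that no algorithm can remove this remaining part. The reason is that a given entry occurs in only a $1/k$ fraction of the monomials of a $k\times k$ minor. As a result, revealing a row or a column shrinks the mass in degrees at least $k$ by no more than a factor $\chi^2_k/k$ would, in the sense of negative moments. A product of such factors over distinct $k\le d$ is only polynomially small. A partial Schur decomposition then reduces eigenvectors to linear systems.

\paragraph{Related Work}
Kuijlaars \cite{Kui} determined which eigenvalues of a Hermitian matrix the Lanczos method finds when $T$ is proportional to $d$. Chen, Greenbaum and Trogdon \cite{CGT} analyzed GMRES on shifted Ginibre matrices. These works concern particular algorithms. Bounding query complexity by polynomial degree is a classical idea \cite{NS}, and recent quantum lower bounds use the orthogonality of the determinant to functions computable with few queries \cite{Childs,Aug}. The orthogonality of minors was used in \cite{BCG} to study the characteristic polynomial outside the unit disk. The hidden Gaussian block in Observation~\ref{obs:hidden} follows \cite{SER,BHSW,DMMM}. The change of variables in Lemma~\ref{lem:reduction} is that of \cite{EKS,Edelman}.

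\subsection{Notation}

The field $\F$ is $\R$ or $\C$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ entries accordingly. Throughout, $G=W/\sqrt d$ with $W$ standard Gaussian. It has size $d\times d$, except that in the expression $S+G$ it has the size of $S$. We set $M=A+G$, where $A\in\F^{d\times d}$ is deterministic and $\|A\|_2\le B$. An independent random $A$ is covered by conditioning. We put $R=B+3$. Since $\PP(\|G\|_2>3)\le e^{-cd}$, the spectrum of $M$ lies in $\{|z|\le R\}$ except with that probability. The eigenvalues are almost surely simple, and we number them by decreasing modulus.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|f\|=(\E|f|^2)^{1/2}$ for the $L^2$ norm of a polynomial in Gaussian variables. The $m$-th elementary symmetric function of the eigenvalues of $H$ is $e_m(H)$. Distances to subspaces refer to their complex spans, and $\cK_T(H,b)=\operatorname{span}(b,Hb,\dots,H^{T-1}b)$.

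For nonnegative quantities, $X\preceq Y$ means that for every $D$ there is $C$ with $\PP(X>d^CY)\le d^{-D}$ for all large $d$. Here $C$ and the least admissible $d$ depend only on $D$, $B$ and, where it appears, a rank bound $r$. They never depend on $T$ or on the algorithm. The relation is transitive and survives polynomially many union bounds. We write $X\asymp Y$ if it holds in both directions.

\section{Minors of Perturbed Gaussian Matrices}\label{sec:minors}

\begin{defn}
A \emph{minor polynomial} in a rectangular standard Gaussian matrix $X$ is a function
\[
f(X)=\sum_{|I|=|J|}c_{IJ}\det X_{IJ}
\]
whose coefficients are complex scalars, vectors or matrices. The empty minor equals $1$. We write $f_k$ for the part with $|I|=k$, and set $f_{\ge j}=\sum_{k\ge j}f_k$ and $f_{<j}=f-f_{\ge j}$.
\end{defn}

Multilinear monomials are orthonormal, and different minors share no monomial. Hence, over either field,
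\begin{equation}\label{eq:norm}
\|f\|^2=\sum_{I,J}|I|!\,|c_{IJ}|^2,\qquad \sum_{a,b}\|\partial_{ab}f_k\|^2=k\|f_k\|^2,
\end{equation}
where $\partial_{ab}=\partial/\partial X_{ab}$. By the Laplace and Cauchy--Binet formulas, every minor of $K_0+K_1XK_2$ is a minor polynomial in $X$, for any fixed complex matrices $K_i$. So the class is closed under such substitutions, which include fixing a row or a column. By \eqref{eq:norm}, norms may always be computed with complex Gaussians. In particular each $\|f_k\|$ is unchanged when $X$ is multiplied on either side by a unitary matrix.

\begin{thm}\label{thm:moments}
Let $f\ne0$ be a minor polynomial in a matrix with at most $d$ columns. For $p=-1/4$ and for every $p\ge2$,
\[
\E|f(X)|^{2p}\le(d+1)^{C_p}\|f\|^{2p}.
\]
In particular $|f(X)|\asymp\|f\|$.
\end{thm}

Thus $\PP(|f|\le t\|f\|)\le(d+1)^C\sqrt t$. For a general polynomial of degree $k$, the Carbery--Wright inequality \cite{CW} only gives the power $t^{1/k}$.

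We next define the quantities that will measure the query complexity.

\begin{defn}
For $S\in\C^{n\times n}$ with $n\le d$, let
\[
w_k(S)=\frac{k!}{d^k}\,e_{n-k}(S^*S),\qquad Y_j(S)=\sum_{k=j}^nw_k(S),\qquad \cE_T(S)=\sqrt{\frac{Y_{T+1}(S)}{Y_0(S)}}.
\]
For $n=d$, let $\eta(S)=\inf\{\eta>0:\ d^{-1}\tr(S^*S+\eta)^{-1}\le1\}\in[0,1]$.
\end{defn}

Part (a) of the next lemma says that $\cE_T(S)^2$ is the fraction of the mass of $\det(S+G)$ in degrees above $T$. It is positive for $T<n$, since $w_n>0$.

\begin{lemma}\label{lem:compare}
Let $S\in\C^{n\times n}$ with $n\le d$ and $\|S\|_2\le2R$. Regard $f=\det(S+G)$ and $F=\adj(S+G)$ as minor polynomials in $W$.
\begin{enumerate}[(a)]
\item $\|f_k\|^2=w_k(S)$ and $\|F_k\|^2=d(k+1)w_{k+1}(S)$. Hence $\|F_{\ge j}\|^2\le d^2Y_{j+1}(S)$.
\item If $b\in\C^n$ is a unit vector and $h=Fb$, then $\|h\|^2\asymp Y_0(S)$ and $\|h_{\ge j}\|^2\asymp Y_{j+1}(S)$.
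\item For $j\le n$, the function $z\mapsto\log Y_j(S-z)$ is $2d^{3/2}$-Lipschitz.
\item If $\rank\Delta\le r$ and $\varphi$ is a minor polynomial, then
\[
\|\varphi(W+\sqrt d\Delta)_{\ge j}\|\le(1+\sqrt d\|\Delta\|_2)^r\|\varphi_{\ge j}\|.
\]
Hence $Y_j(S+\Delta)\asymp Y_j(S)$ when $\|\Delta\|_2\le2B$.
\item If $S'$ is obtained from $S$ by deleting a row and a column, then $Y_0(S)\asymp Y_0(S')$ and $\cE_{T+1}(S)\preceq\cE_T(S')$.
\end{enumerate}
\end{lemma}

\begin{thm}\label{thm:degree}
\begin{enumerate}[(i)]
\item For $\varepsilon>0$ there is $c=c(B,\varepsilon)>0$ such that, for large $d$ and every $S\in\C^{d\times d}$ with $\|S\|_2\le2R$,
\[
\sum_{k:\ |k-d\eta(S)|\ge\varepsilon d}w_k(S)\le e^{-cd}\,Y_0(S).
\]
\item If $\rank A\le r$, then uniformly in $|z|\le R$ and $T<d$,
\[
\cE_T(A-z)\asymp\rho_T(z),\qquad \eta(A-z)=(1-|z|^2)_++o(1).
\]
\end{enumerate}
\end{thm}

Lemma~\ref{lem:compare} and Theorem~\ref{thm:degree} are deterministic computations, which we give in Section~\ref{sec:missing}.

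\subsection{Proof of Theorem~\ref{thm:moments}}

Write $X=[g,X']$, where $g$ is the first column. A minor polynomial is affine in $g$:
\begin{equation}\label{eq:column}
f(X)=f^0(X')+\sum_{k\ge1}(L_kg)(X'),\qquad L_k\xi=\sum_a\xi_a\,\partial_{a1}f_k .
\end{equation}
Here $L_k$ maps vectors linearly into the Hilbert space of minor polynomials of degree $k-1$ in $X'$. The ranges of the different $L_k$ are orthogonal. The following lemma underlies all our lower bounds.

\begin{lemma}\label{lem:column}
We have $\|L_k\|_2^2\le|L_k|^2/k$. Consequently, for $i\ge1$ the map $L=\sum_{k\ge i}L_k$ satisfies
\[
\|L\|_2^2\le\sum_{k\ge i}\frac{|L_k|^2}{k}\le\frac{|L|^2}{i},\qquad \|f_{\ge i}\|^2=\|f^0_{\ge i}\|^2+|L|^2 .
\]
The same holds with a row in place of a column.
\end{lemma}

\begin{proof}
Summing over minors of size $k$, we get from \eqref{eq:norm}
\[
|L_k|^2=\sum_{I,J:\,1\in J}k!\,|c_{IJ}|^2,\qquad \|\partial_{11}f_k\|^2=\sum_{I,J:\,1\in I,\,1\in J}(k-1)!\,|c_{IJ}|^2 .
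\]
So $\|L_k\xi\|^2\le|L_k|^2/k$ when $\xi$ is the first coordinate vector. For any other unit vector $\xi$, apply this to $f(UX)$, where $U$ is unitary with first column $\xi$. This substitution does not change $|L_k|$. The other claims follow by orthogonality and by transposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Suppose $X$ has $n$ columns. By \eqref{eq:norm}, the sum of $\sum_k|L_k|^2/k$ over the $n$ choices of the column is $\sum_{k\ge1}\|f_k\|^2\le\|f\|^2$. So for some column, the map $L=\sum_{k\ge1}L_k$ has $\|L\|_2^2\le\|f\|^2/n$. Conditioning on that column leaves the minor polynomial $f'=f^0+Lg$ in $n-1$ columns, and $\E\|f'\|^2=\|f\|^2$. Lemma~\ref{lem:quadratic}(b) gives
\[
\E\|f'\|^{2p}\le(1+C_p/n)\|f\|^{2p}.
\]
By induction on $n$, the total factor is at most $\prod_{n\le d}(1+C_p/n)\le(d+1)^{C_p}$, where we take $C_p\ge1$. The last claim is Markov's inequality.
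\end{proof}

\section{Application: Query Lower Bounds}\label{sec:lower}

\subsection{The Setting and the Main Theorems}

\paragraph{Query model.} An algorithm knows everything about the problem except $W$. In each of $T$ rounds it chooses $v\in\F^n$ and receives either $Gv$ (a right query) or $G^*v$ (a left query). Since $A$ is known, this is the same as access to $M$ and $M^*$. The choices are measurable functions of the earlier answers and of a random seed. We write $V_T$ for the span of the right queries.

Over $\R$, a product with a complex vector counts as two queries. An output vector can be placed in the span by one more query, or by two if it is complex and $\F=\R$. A lower bound on the distance to $V_T$ is therefore a lower bound on the error of every algorithm with $T-2$ queries.

\begin{thm}[Linear systems]\label{thm:linear}
Let $T<n\le d$, let $S\in\C^{n\times n}$ with $\|S\|_2\le2R$, let $b\in\C^n$ be nonzero, and set $x=(S+G)^{-1}b$. Every algorithm with $T$ queries satisfies
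\[
\cE_T(S)\,|x|\preceq\dist(x,V_T).
\]
\end{thm}

\begin{thm}[Eigenvectors]\label{thm:eigen}
Let $T\le d-3$ and $D>0$. There is $C=C(B,D)$ such that for large $d$ and every algorithm with $T$ queries, with probability at least $1-d^{-D}$,
\[
\dist(u,V_T)\ge d^{-C}\,\cE_{T+2}(A-\lambda)
\]
for all eigenvalues $\lambda$ of $M$ and their unit eigenvectors $u$. This remains true if the algorithm is run separately for each $\lambda$ and is given $\lambda$ as an input.
\end{thm}

Below the threshold, the factor $d^{-C}$ can be replaced by an arbitrarily small power.

\begin{thm}[The threshold]\label{thm:bulk}
Fix $\varepsilon,\delta\in(0,1)$ and $D>0$, and let
\[
\Omega=\{z\in\C:\ \eta(A-z)\ge T/d+\varepsilon\}.
\]
Suppose an algorithm makes $T$ queries and outputs a number $\hat z$ and a unit vector $\hat v\in\C^d$. For $d\ge d_0(B,\varepsilon,\delta,D)$, with probability at least $1-d^{-D}$:
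\begin{enumerate}[(i)]
\item $|(M-z)\hat v|\ge d^{-1-\delta}$ for every $z\in\Omega$;
\item $|\hat v-u|\ge d^{-\delta}$ for every unit eigenvector $u$ with eigenvalue in $\Omega$;
\item $|\hat z-\lambda|\ge d^{-C}$ for every eigenvalue $\lambda\in\Omega$, where $C=C(D)$.
\end{enumerate}
\end{thm}

\subsection{Reduction from Eigenvectors to Linear Systems}

For an eigenvalue $\lambda$ of $M$, let $E$ be the smallest subspace of $\F^d$ whose complex span contains the left eigenvector. Its dimension $q$ is $2$ if $\F=\R$ and $\lambda\notin\R$, and is $1$ otherwise. Choose an orthogonal or unitary matrix $O$ over $\F$, as a measurable function of $E$, whose first $q$ columns span $E$. Since $E$ is invariant under $M^*$,
\begin{equation}\label{eq:schur}
O^*MO=\begin{pmatrix}M_{11}&0\\ M_{21}&M_{22}\end{pmatrix},
\end{equation}
and $\lambda$ is an eigenvalue of the $q\times q$ block $M_{11}$. Let $A_{ij}$ be the blocks of $O^*AO$.

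By the \emph{reference law} we mean the following law of $M$. The data $(E,M_{11},\lambda)$ are fixed, and $(M_{21},M_{22})$ equals $(A_{21},A_{22})$ plus independent centered Gaussian entries of variance $1/d$.

\begin{lemma}\label{lem:reduction}
Let $Z(M,\lambda)\ge0$ be measurable. Suppose that $Z\preceq1$ under the reference law, uniformly over all data with $|\lambda|\le R$. Then for $M=A+G$ we have $\max_\lambda Z(M,\lambda)\preceq1$, the maximum being over all eigenvalues.
\end{lemma}

\begin{proof}
Consider the measure $\Pi(\varphi)=\E\sum_\lambda\varphi(M,\lambda)$, which has total mass $d$. For each $q$, apply the area formula to the map $(E,M_{11},M_{21},M_{22})\mapsto M$ given by \eqref{eq:schur}. An infinitesimal motion of $E$ is described by a $q\times(d-q)$ matrix $\Theta$. It changes the zero block in \eqref{eq:schur} by $M_{11}\Theta-\Theta M_{22}$. So the Jacobian is a constant times
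\[
\prod_{\nu\in\operatorname{spec}M_{11}}|\det(M_{22}-\nu)|^{\dim_\R\F},
\]
as in \cite{EKS,Edelman}. This equals $|\det(M_{22}-\lambda)|^\theta$, where $\theta=1$ if $\F=\R$ and $\lambda$ is real, and $\theta=2$ otherwise.

Given $E$, the Gaussian density of $M$ factors over the blocks. Hence, under $\Pi$ and conditionally on $(E,M_{11},\lambda)$, the matrix $M$ has density
\[
J=\frac{|\det(M_{22}-\lambda)|^\theta}{\E_{\rm ref}|\det(M_{22}-\lambda)|^\theta}
\]
with respect to the reference law. The determinant is a minor polynomial. Theorem~\ref{thm:moments} with $p=2$ and $p=-1/4$, together with Jensen's inequality, gives $\E_{\rm ref}J^2\le d^{C_0}$ for an absolute constant $C_0$. By Cauchy--Schwarz, an event of reference probability at most $d^{-D}$ has $\Pi$-measure at most $d^{1+(C_0-D)/2}$ within $\{|\lambda|\le R\}$. This bounds the probability that it occurs for some eigenvalue in that disk, and $D$ is arbitrary.
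\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}, given Theorem~\ref{thm:linear}]
Fix the seed. By Lemma~\ref{lem:reduction} we may work under the reference law, in the basis $O$. Let $y$ be a unit vector with $M_{11}y=\lambda y$. The eigenvector is
\[
u=\frac{(y,x)}{\sqrt{1+|x|^2}},\qquad x=-(M_{22}-\lambda)^{-1}M_{21}y .
\]
The real or the imaginary part of the first coordinate of $M_{21}y$ is a Gaussian variable of variance at least $1/(2d)$. Hence $1\preceq|M_{21}y|$. Since $\|M_{22}-\lambda\|_2\preceq1$, also $1\preceq|x|$.

Now condition on $M_{21}$. A query $(v_1,v_2)$ to $M$ or $M^*$ can be answered by the single query $v_2$ to $M_{22}$ or $M_{22}^*$. This defines an algorithm for $M_{22}$ whose right query space $V_T'$ contains the projection of $V_T$ onto the second block. Apply Theorem~\ref{thm:linear} with $n=d-q$, and then Lemma~\ref{lem:compare}(e) $q$ times:
\[
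\dist(u,V_T)\ge\frac{\dist(x,V_T')}{\sqrt{1+|x|^2}}\succeq\cE_T(A_{22}-\lambda)\succeq\cE_{T+2}(A-\lambda).\qedhere
\]
\end{proof}

\subsection{Observations}

\begin{obs}
We may assume that the algorithm is deterministic, and that each query is a unit vector orthogonal to the earlier queries on the same side.
\end{obs}

Indeed, our bounds are uniform in the algorithm, so we can condition on the seed. We then orthogonalize the queries and replace each redundant query by a new direction. This only enlarges $V_T$.

Let $\cF_t$ be generated by the first $t$ answers. Let $U_t^\perp$ and $V_t^\perp$ be $\cF_t$-measurable matrices whose columns are orthonormal bases for the orthogonal complements of the left and the right queries. Let $P_t=V_t^\perp(V_t^\perp)^*$.

\begin{obs}\label{obs:hidden}
We have $W=W_t+U_t^\perp X_t(V_t^\perp)^*$, where $W_t$ is $\cF_t$-measurable and $X_t$ is standard Gaussian conditionally on $\cF_t$. In suitable bases, the next query reveals the first column or the first row of $X_t$.
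\end{obs}

This follows by induction. The next query is $\cF_t$-measurable, so we can take it as the first basis vector without changing the conditional law of $X_t$. The rest of $X_t$ is independent of the revealed column or row.

For a minor polynomial $f$ in $W$, let $f^{(t)}$ be the minor polynomial in $X_t$ obtained by this substitution. Then $\|f^{(t)}\|^2=\E[|f|^2\mid\cF_t]$, and the norms $\|f^{(t)}_k\|$ do not depend on the bases.

\subsection{Estimation}

\begin{prop}\label{prop:adaptive}
Consider any algorithm that makes $T<n\le d$ queries.
\begin{enumerate}[(a)]
\item Fix $\varepsilon>0$ and $p\ge2$, and let $j\ge T+\varepsilon d$. For $d\ge d_0(p,\varepsilon)$, every minor polynomial $f$ with $f_{\ge j}\ne0$ satisfies
\[
\E\|f^{(T)}\|^{-2p}\le C_{p,\varepsilon}\|f_{\ge j}\|^{-2p}.
\]
If $f=f_{\ge j}$, then also $\E\|f^{(T)}\|^{2p}\le C_{p,\varepsilon}\|f\|^{2p}$.
\item Let $S$ and $b$ be as in Theorem~\ref{thm:linear}, let $h=\adj(S+G)b$, and let $Z=\E[|P_Th|^2\mid\cF_T]$. Then
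\[
\E Z^{-1/4}\le(d+1)^C\|h_{\ge T}\|^{-1/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Z_t=\|(f^{(t)})_{\ge j-t}\|^2$. Condition on $\cF_t$, put $i=j-t$, and let $g$ be the column or row revealed next. Apply \eqref{eq:column} to $f^{(t)}$. This gives
\[
(f^{(t+1)})_{\ge i-1}=a+Lg,\qquad a=\big((f^{(t)})^0\big)_{\ge i-1},\qquad L=\sum_{k\ge i}L_k .
\]
By Lemma~\ref{lem:column},
\begin{equation}\label{eq:step}
\E[Z_{t+1}\mid\cF_t]=\|a\|^2+|L|^2\ge Z_t,\qquad \|L\|_2^2\le|L|^2/i .
\end{equation}
Lemma~\ref{lem:quadratic}(a) with $\nu=i$ now yields
\[
\E[Z_{t+1}^{-p}\mid\cF_t]\le\E(\chi_i^2/i)^{-p}\,Z_t^{-p}\le(1+C_p/i)\,Z_t^{-p}.
\]
There are at most $d$ steps and $i\ge\varepsilon d$ in each, so the product of the factors is bounded. The first claim follows because $\|f^{(T)}\|^2\ge Z_T$.

If $f=f_{\ge j}$, then $f^{(t)}$ has no terms of degree below $j-t$. So $Z_t=\|f^{(t)}\|^2$, and the first inequality in \eqref{eq:step} is an equality. Lemma~\ref{lem:quadratic}(b) with $\theta=1/i$ gives $\E[Z_{t+1}^p\mid\cF_t]\le(1+C_p/i)Z_t^p$, which proves the second claim.

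(b) Let $\gamma$ be an auxiliary standard Gaussian row vector, independent of $W$, and put
\[
\varphi^{[t]}=\gamma P_th=-\det\begin{pmatrix}0&\gamma P_t\\ b&S+G\end{pmatrix}.
\]
Given $\cF_t$, this is a minor polynomial in the standard Gaussian matrix $\widetilde X_t$ obtained by placing the row $\gamma V_t^\perp$ on top of $X_t$. Let $Z_t$ be the squared norm of its part of degree at least $T+1-t$. Since $\varphi^{[t]}$ is linear in $\gamma$, we have $Z_0=\|h_{\ge T}\|^2$ and $Z_T=Z$.

Let $t<T$ and $i=T+1-t\ge2$. A left query turns $\varphi^{[t]}$ into $\varphi^{[t+1]}$ by fixing a row of $\widetilde X_t$, so \eqref{eq:step} holds as before. A right query does so by fixing a column of $\widetilde X_t$ with its top entry replaced by $0$. In this case $L$ is replaced by its restriction $L'$ to the other coordinates. Removing one coordinate lowers $|L|^2$ by at most $\|L\|_2^2$, so
\[
|L'|^2\ge(1-1/i)|L|^2,\qquad \|L'\|_2^2\le|L|^2/i\le|L'|^2/(i-1).
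\]
In both cases $\E[Z_{t+1}\mid\cF_t]\ge(1-1/i)Z_t$, and Lemma~\ref{lem:quadratic}(a) applies with $\nu=i-1$. Therefore
\[
\E[Z_{t+1}^{-1/4}\mid\cF_t]\le\E(\chi^2_{i-1}/i)^{-1/4}\,Z_t^{-1/4}\le(1+C/i)\,Z_t^{-1/4}.
\]
Multiplying over $i=2,\dots,T+1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Normalize $|b|=1$. Since $h=\det(S+G)\,x$, we have $\dist(x,V_T)/|x|=|P_Th|/|h|$. Theorem~\ref{thm:moments} and Lemma~\ref{lem:compare}(b) give $|h|^2\preceq Y_0(S)$. For the numerator,
\[
Y_{T+1}(S)\preceq\|h_{\ge T}\|^2\preceq\E[|P_Th|^2\mid\cF_T]\preceq|P_Th|^2 .
\]
The first step is Lemma~\ref{lem:compare}(b). The second is Proposition~\ref{prop:adaptive}(b) with Markov's inequality. The third is Theorem~\ref{thm:moments}, applied conditionally on $\cF_T$ to the minor polynomial $P_Th$ in $X_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bulk}}

We may assume that $\Omega$ is nonempty, so that $T\le(1-\varepsilon)d$. If $\eta(A-z)>0$, then $A-z$ has a singular value below $1$. Hence $\Omega\subset\{|z|\le B+1\}$, and $\Omega$ contains a net of polynomial size for any inverse polynomial mesh. In this proof, an event is \emph{overwhelming} if its failure probability is smaller than every power of $d$, uniformly in the algorithm and in the point $w\in\Omega$ below.

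\paragraph{Step 1: a fixed point.} Fix $w\in\Omega$ and any algorithm with $t\le T+\varepsilon d/2$ queries. Let $f=\det(M-w)$, $F=\adj(M-w)$ and $Y=Y_0(A-w)$. We claim that
\begin{equation}\label{eq:ratio}
\|F^{(t)}\|^2\le d^{2+\delta}\,\|f^{(t)}\|^2
\end{equation}
is overwhelming. Take $j=\lceil T+3\varepsilon d/4\rceil$. Then $t+\varepsilon d/4\le j\le(\eta(A-w)-\varepsilon/5)d$ for large $d$. Theorem~\ref{thm:degree}(i) and Lemma~\ref{lem:compare}(a) give
\[
\|f_{\ge j}\|^2\ge Y/2,\qquad\|F_{\ge j}\|^2\le d^2Y,\qquad\|F_{<j}\|^2\le d^2e^{-cd}Y .
\]
By Proposition~\ref{prop:adaptive}(a) with arbitrarily large $p$, the events $\|f^{(t)}\|^2\ge d^{-\delta/3}Y$ and $\|(F_{\ge j})^{(t)}\|^2\le d^{2+\delta/3}Y$ are overwhelming. So is $\|(F_{<j})^{(t)}\|^2\le Y$, by Markov's inequality. These three bounds imply \eqref{eq:ratio}.

Now let $v$ be the output of an algorithm with at most $T+\varepsilon d/2-2$ queries. Two more queries make $Mv$ measurable with respect to $\cF_t$. From $fv=F(M-w)v$ we get $|f|\,|v|\le|F|\,|(M-w)v|$. Square this and take the conditional expectation. By \eqref{eq:ratio}, the event
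\begin{equation}\label{eq:residual}
|(M-w)v|\ge d^{-1-\delta/2}|v|
\end{equation}
is overwhelming.

\paragraph{Step 2: residuals.} Apply \eqref{eq:residual} to $\hat v$ at all points of a $d^{-3}$-net $\mathcal N\subset\Omega$. Since $d^{-1-\delta/2}-d^{-3}\ge d^{-1-\delta}$ for large $d$, this proves (i).

\paragraph{Step 3: eigenvectors.} We show that a rough eigenvector could be refined into a vector violating \eqref{eq:residual}. Let $k=\lfloor\varepsilon d/10\rfloor$ and
\[
\pi(s)=\frac{\sin((2k+1)\arcsin s)}{(2k+1)s}.
\]
This is an even polynomial of degree $2k$ with $\pi(0)=1$. On $[-1,1]$ it satisfies $|\pi(s)|\le1$ and $|s\pi(s)|\le1/(2k+1)$. Markov's inequality for derivatives of polynomials gives $|1-\pi(s)|\le4k^2|s|$ there.

For $w\in\mathcal N$ put $H_w=((M-w)^*(M-w))^{1/2}/(2R)$ and $v_w=\pi(H_w)\hat v$. For each fixed $w$, computing $v_w$ takes at most $4k$ further queries, because $\pi$ is even. By a union bound over these algorithms, it is overwhelming that $\|G\|_2\le3$ and that every $v_w$ satisfies \eqref{eq:residual} at its own point $w$. In particular $\|H_w\|_2\le1$.

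On this event, suppose that $|\hat v-u|<d^{-\delta}$ for a unit eigenvector $u$ with eigenvalue $\lambda\in\Omega$. Choose $w\in\mathcal N$ with $|w-\lambda|\le d^{-3}$. Then $2R|H_wu|\le d^{-3}$, so $|\pi(H_w)u-u|\le4k^2d^{-3}$ and $|v_w|\ge1/2$. On the other hand, writing $\hat v=u+(\hat v-u)$,
\[
|(M-w)v_w|=2R\,|H_w\pi(H_w)\hat v|\le d^{-3}+\frac{2R\,d^{-\delta}}{2k+1}=O(d^{-1-\delta}).
\]
This contradicts \eqref{eq:residual} and proves (ii).

\paragraph{Step 4: eigenvalues.} Take a net in $\Omega$ of mesh $d^{-C}$, and let $w$ be its point nearest to $\hat z$. It is overwhelming that \eqref{eq:ratio} holds with $t=T$ at all net points. The point $w$ is $\cF_T$-measurable, so Theorem~\ref{thm:moments} applies conditionally to $f$ and $F$ at $w$. With probability at least $1-d^{-D-1}$, it follows that
\[
\sigma_{\min}(M-w)\ge|f|/|F|\ge d^{-C_1},
\]
where $C_1$ depends only on $D$. Take $C=C_1+1$. If an eigenvalue $\lambda\in\Omega$ had $|\hat z-\lambda|<d^{-C}$, then $\sigma_{\min}(M-w)\le|w-\lambda|\le3d^{-C}$, a contradiction. This proves (iii).\qed

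\section{Upper Bounds: the Arnoldi Method and GMRES}\label{sec:upper}

Let $S$ be invertible. For a matrix $Z$ and small $t$,
\[
\adj(S+tZ)=\det(S+tZ)\sum_{i\ge0}(-tS^{-1}Z)^iS^{-1}.
\]
Let $H_k(S;Z)$ be the coefficient of $t^k$, which is the part of $\adj(S+Z)$ of degree $k$ in $Z$. Comparing coefficients, as in the Faddeev--LeVerrier recursion, gives
\begin{equation}\label{eq:krylov}
\sum_{k<T}H_k(S;Z)\,b\in\cK_T(S^{-1}Z,S^{-1}b).
\end{equation}

\begin{thm}\label{thm:gmres}
In the setting of Theorem~\ref{thm:linear}, if $S$ is invertible, then
\[
\dist\big(x,\cK_T(S^{-1}G,S^{-1}b)\big)\preceq\cE_T(S)\,|x| .
\]
\end{thm}

\begin{proof}
Let $|b|=1$ and $h=\adj(S+G)b$. By \eqref{eq:krylov}, the relative distance is at most $|h_{\ge T}|/|h|$. By Theorem~\ref{thm:moments} and Lemma~\ref{lem:compare}(b), this is $\asymp\|h_{\ge T}\|/\|h\|\asymp\cE_T(S)$.
\end{proof}

\begin{remark}\label{rem:gmres}
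Suppose $S$ and $b$ have entries in $\F$. With $T$ right queries, GMRES with right preconditioner $S$ minimizes the residual over this Krylov space. Theorem~\ref{thm:moments} and Lemma~\ref{lem:compare}(a) give $\|(S+G)^{-1}\|_2\preceq1$. So both its relative residual and its relative error are $\preceq\cE_T(S)$, which matches Theorem~\ref{thm:linear}. If $S$ is singular, we solve the system with $S+\zeta I$ in place of $S$, for a sufficiently small $\zeta>0$. This changes $x$ by a relative amount $\preceq\zeta$, and changes $\cE_T(S)$ by a bounded factor by Lemma~\ref{lem:compare}(c).
\end{remark}

\begin{thm}\label{thm:arnoldi}
Let $A_0$ be deterministic with $\|A_0\|_2\le B$ and $\rank(A-A_0)\le r$. Let $b\in\F^d$ be an independent standard Gaussian vector. There is $C=C(B,r)$ such that with probability $1-o(1)$, for all $T<d$ and all eigenvalues $\lambda$ of $M$ with unit eigenvectors $u$,
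\[
\dist\Big(u,\ \cK_T\big((A_0-\lambda)^{-1}(M-A_0),\,(A_0-\lambda)^{-1}b\big)\Big)\le d^C\cE_T(A-\lambda).
\]
\end{thm}

For $A_0=0$ the space is $\cK_T(M,b)$, which requires no knowledge of $A$ or $\lambda$. For $A_0=A$ and $\lambda\in\F$, the theorem matches Theorem~\ref{thm:eigen} for algorithms that are given $\lambda$.

\begin{proof}
Almost surely $A_0-\lambda$ is invertible, and $\adj(M-\lambda)$ has rank one with range spanned by $u$. Put $\Gamma_T(z)=\sum_{k\ge T}H_k(A_0-z;M-A_0)$. By \eqref{eq:krylov}, the distance is at most
\begin{equation}\label{eq:quotient}
\frac{|\Gamma_T(\lambda)b|}{|\adj(M-\lambda)b|}\preceq\frac{|\Gamma_T(\lambda)|}{|\adj(M-\lambda)|}.
\end{equation}
Here we used that $b$ is independent of $M$, and a union bound over the $d$ eigenvalues.

We bound the numerator uniformly in $z$. Since $M-A_0=G+(A-A_0)$, Lemma~\ref{lem:compare}(a) and (d) give, for $|z|\le R+1$,
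\[
\E|\Gamma_T(z)|^2\preceq Y_{T+1}(A_0-z)\preceq Y_{T+1}(A-z).
\]
The function $|\Gamma_T(z)|^2$ is subharmonic, because $\Gamma_T$ is a polynomial in $z$. Average it over disks of radius $d^{-3/2}$ and use Lemma~\ref{lem:compare}(c). With $m$ denoting area,
\[
\sup_{|z|\le R}\frac{|\Gamma_T(z)|^2}{Y_{T+1}(A-z)}\le\frac{e^2d^3}{\pi}\int_{|w|\le R+1}\frac{|\Gamma_T(w)|^2}{Y_{T+1}(A-w)}\,m(\mathrm dw)\preceq1 .
\]
The last step is Markov's inequality. A union bound covers all $T<d$.

For the denominator we use \eqref{eq:schur}. The trace of $\adj(M-\lambda)$ is the product of the differences $\nu-\lambda$ over the other eigenvalues $\nu$, so
\[
\sqrt d\,|\adj(M-\lambda)|\ge|\tr\adj(M-\lambda)|=|\lambda-\bar\lambda|^{q-1}|\det(M_{22}-\lambda)|,
\]
where the first factor on the right is absent if $q=1$. Under the reference law, Theorem~\ref{thm:moments} and Lemma~\ref{lem:compare}(e) give
\[
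|\det(M_{22}-\lambda)|^2\succeq Y_0(A_{22}-\lambda)\succeq Y_0(A-\lambda).
\]
By Lemma~\ref{lem:reduction}, the same bound holds for all eigenvalues of $M$ at once. By Lemma~\ref{lem:gap}, with probability $1-o(1)$ we have $|\lambda-\bar\lambda|\ge d^{-C}$ whenever $q=2$. Inserting these bounds in \eqref{eq:quotient} proves the theorem.
\end{proof}

We can now state the formal version of Theorem~\ref{thm:informal}.

\begin{corollary}[Main theorem]\label{cor:main}
Let $\rank A\le r$, and let $b$ be an independent standard Gaussian vector. There is $C=C(B,r)$ such that each of the following holds with probability $1-o(1)$, uniformly over algorithms.
\begin{enumerate}[(i)]
\item For an algorithm with $T\le d-3$ queries, all eigenvalues $\lambda$ and their unit eigenvectors $u$ satisfy
\[
\dist(u,\cK_T(M,b))\le d^C\rho_T(\lambda),\qquad\dist(u,V_T)\ge d^{-C}\rho_T(\lambda).
\]
\item Fix $\tau,\varepsilon\in(0,1)$. From $\lfloor\tau d\rfloor$ Arnoldi steps one obtains a list of at most $d$ pairs that contains an $e^{-cd}$-approximation of every eigenpair with $1-|\lambda|^2\le\tau-\varepsilon$, where $c=c(B,\varepsilon)>0$.
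\item Fix also $\delta>0$. If an algorithm makes $\lfloor\tau d\rfloor$ queries and outputs $d$ unit vectors, none of them is within $d^{-\delta}$ of a unit eigenvector with $1-|\lambda|^2\ge\tau+\varepsilon$.
\end{enumerate}
For the $k$-th eigenvalue, $1-|\lambda|^2$ may be replaced by $k/d$ in (ii) and (iii).
\end{corollary}

\begin{proof}
For (i), combine Theorems~\ref{thm:arnoldi}, \ref{thm:eigen} and \ref{thm:degree}(ii). Each factor in \eqref{eq:rho} is at least $1/(R\sqrt d)$ when $|z|\le R$, so $\rho_{T+2}\asymp\rho_T$. Part (iii) follows from Theorems~\ref{thm:bulk} and \ref{thm:degree}(ii), with a union bound over the list.

For (ii), let $T=\lfloor\tau d\rfloor$. The $T$ products determine the function
\[
s(z)=\min\{|(M-z)v|:\ v\in\cK_T(M,b),\ |v|=1\}
\]
and its minimizing vectors, as in Jia's refined Arnoldi method \cite{Jia}. By Theorems~\ref{thm:arnoldi} and \ref{thm:degree}, there is $c>0$ such that $s(\lambda)\le\zeta:=e^{-2cd}$ at all the eigenvalues in question. Output a maximal $\sqrt\zeta$-separated subset of $\{s\le\zeta\}$, with a minimizing vector at each point.

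By Lemma~\ref{lem:gap} and the Bauer--Fike theorem, $\{s\le\zeta\}$ lies in disks of radius $d^C\zeta$ about the eigenvalues, and the centers are $d^{-C}$ apart. So the list has exactly one point $\hat z$ in each disk that meets this set. Expanding the corresponding vector in the eigenbasis shows that it is within $d^{O(1)}\zeta$ of a unit eigenvector for the center of that disk. This proves (ii).

Finally, $M$ obeys the circular law \cite{TV}, so $\max_k|(1-|\lambda_k|^2)_+-k/d|\to0$ in probability. This gives the last claim.
\end{proof}

\subsection{Examples}

\textbf{Example 1 (outliers and the edge).} Let $A$ have bounded rank, as in the model of \cite{CZ}. Consider an eigenvalue with $g=\log|\lambda|\ge0$, where $g$ may tend to zero. For $T=o(d)$,
\[
-\log\rho_T(\lambda)=Tg+(1+o(1))\frac{T^2}{4d}+O(1).
\]
So when $\log d\ll L\ll d$, the number of queries at which the optimal error reaches $e^{-L}$ is
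\[
(1+o(1))\,\frac{2L}{g+\sqrt{g^2+L/d}} .
\]
For $g\gg\sqrt{L/d}$ this is $L/g$, the rate of the power method for a single outlier. For $g\ll\sqrt{L/d}$ it is $2\sqrt{dL}$, and the gap no longer matters.

\textbf{Example 2 (a perturbation of large rank).} Let $A$ be an orthogonal projection of rank $d/2$. The equation for $\eta(A)$ is $\frac1{2\eta}+\frac1{2(1+\eta)}=1$, so $\eta(A)=1/\sqrt2$. By Theorems~\ref{thm:degree} and \ref{thm:linear} and Remark~\ref{rem:gmres}, solving $(A+G)x=b$ to relative error $d^{-C}$ takes $(1/\sqrt2+o(1))d$ queries, for every sufficiently large constant $C$.

\section{Missing Proofs}\label{sec:missing}

\subsection{Proof of Lemma~\ref{lem:compare}}

All statements concern $L^2$ norms, so we may take $W$ complex.

(a) We have $f=\sum_{|I|=|J|}\pm d^{-|I|/2}\det S_{I^cJ^c}\det W_{IJ}$. By Cauchy--Binet, the squared moduli of the $m\times m$ minors of $S$ sum to $e_m(S^*S)$. So \eqref{eq:norm} gives $\|f_k\|^2=w_k(S)$. The entries of $F$ are the polynomials $\sqrt d\,\partial_{ab}f$, and the second identity in \eqref{eq:norm} gives $\|F_k\|^2$.

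(b) The upper bounds follow from (a). For the lower bounds, multiply $S+G$ and $b$ on the left by a unitary matrix so that $b$ becomes the first coordinate vector. This changes $f$ and $h$ only by a phase. Let $s$ and $\xi$ be the first rows of $S$ and $G$. Then $h$ does not depend on $\xi$, and $f=(s+\xi)h$. Hence $f_k=sh_k+\xi h_{k-1}$ with $h_{-1}=0$, and the two terms are orthogonal. It follows that
\[
w_k(S)\le\|S\|_2^2\|h_k\|^2+\|h_{k-1}\|^2/d .
\]
Now sum over $k\ge0$ or over $k\ge j+1$.

(c) The $z$-derivative of $\det(S-z+G)$ is $-\tr\adj(S-z+G)$. By (a), whose proof needs no bound on $S$, the part of this derivative of degree at least $j$ has norm at most $d^{3/2}Y_j(S-z)^{1/2}$. So $\log Y_j(S-z)^{1/2}$ is $d^{3/2}$-Lipschitz.

(d) By the singular value decomposition and unitary invariance, it suffices to treat a shift of the single entry $W_{11}$ by $\sqrt d\sigma$, with $0\le\sigma\le\|\Delta\|_2$. This turns $\varphi$ into $\varphi+\sqrt d\sigma\,\partial_{11}\varphi$, and $\|(\partial_{11}\varphi)_{\ge j}\|\le\|\varphi_{\ge j+1}\|$. For the last claim, apply the bound to determinants, with $\Delta$ and with $-\Delta$.

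(e) The determinant belonging to $S'$ is an entry of $F$ up to sign, so $Y_0(S')\le d^2Y_0(S)$. In the other direction, the singular values in decreasing order satisfy $\sigma_{i+2}(S)\le\sigma_i(S')$. Hence
\[
e_m(S^*S)\le\sum_{i=0}^2\binom2i\|S\|_2^{2i}\,e_{m-i}(S'^*S').
\]
Taking $m=n-k$ with $k\ge1$ gives
\[
w_k(S)\le d\sum_{i=0}^2\binom2i\|S\|_2^{2i}\,w_{k+i-1}(S'),
\]
where terms with indices out of range vanish. So $Y_{j+1}(S)\preceq Y_j(S')$ for $j\ge0$. Also $w_0(S)\le d\|S\|_2^2w_1(S)$, so $Y_0(S)\preceq Y_1(S)\preceq Y_0(S')$. Both claims follow.\qed

\subsection{Proof of Theorem~\ref{thm:degree}}

(i) Let $\eta=\eta(S)$, and put
\[
\Phi(t)=\det(S^*S+t)=\sum_ke_{d-k}(S^*S)\,t^k,\qquad\psi(t)=d^{-1}\log\Phi(t)-t .
\]
Since $\Phi$ is increasing and $d\int_0^\infty t^ke^{-dt}\,\mathrm dt=k!/d^k$,
\[
Y_0(S)=d\int_0^\infty e^{-dt}\Phi(t)\,\mathrm dt\ge e^{d\psi(\eta)}.
\]
On the other hand, Stirling's formula gives $w_k(S)\le k!\,k^{-k}\Phi(k/d)\le3\sqrt d\,e^{d\psi(k/d)}$, with $0^0=1$. We have $\psi'(t)=d^{-1}\tr(S^*S+t)^{-1}-1$, so $\eta$ maximizes $\psi$ on $[0,1]$. Moreover $\psi''\le-(1+\|S\|_2^2)^{-2}$ on $(0,1]$. Therefore
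\[
\frac{w_k(S)}{Y_0(S)}\le3\sqrt d\,\exp\left\{-\frac{(k-d\eta)^2}{2d(1+\|S\|_2^2)^2}\right\},
\]
and summing over $k$ proves (i).

(ii) By Lemma~\ref{lem:compare}(d), $\cE_T(A-z)\asymp\cE_T(-zI)$. For $z=0$ the latter equals $1$. For $z\ne0$, the weights of $-zI$ satisfy $w_{k+1}/w_k=(1-k/d)/|z|^2$, which decreases in $k$. Hence
\[
\frac{\max_{k>T}w_k}{\max_kw_k}=\rho_T(z)^2 .
\]
Each of $Y_{T+1}$ and $Y_0$ is within a factor $d+1$ of its largest term, so $\cE_T(-zI)\asymp\rho_T(z)$.

All but at most $2r$ singular values of $A-z$ equal $|z|$. So for $t>0$,
\[
\frac{1-2r/d}{|z|^2+t}\le\frac1d\tr\big((A-z)^*(A-z)+t\big)^{-1}\le\frac1{|z|^2+t}+\frac{2r}{dt}.
\]
The left inequality gives $\eta(A-z)\ge(1-|z|^2)_+-2r/d$. The right one gives $\eta(A-z)\le(1-|z|^2)_++\varepsilon$ for any fixed $\varepsilon>0$ and large $d$.\qed

\section{Summary}\label{sec:summary}

We have shown that the distribution of the mass of $\det(A+G-z)$ over degrees determines, up to polynomial factors, the best error achievable with matrix-vector queries. For perturbations of bounded rank this gives the cost of every eigenvector, and the Arnoldi method is optimal although it never uses the adjoint. For arbitrary bounded perturbations it gives the cost of solving a linear system.

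Two questions remain open. One is to remove the polynomial factors, which would give the exact cost at constant accuracy. The other is whether, for $A$ of large rank, the eigenvector bound can be attained without being given the eigenvalue. The lower bounds cannot extend to all i.i.d.\ entries, since one exact query reveals a matrix of signs.

\appendix
\section{Technical Lemmas}
\renewcommand{\thethm}{A.\arabic{thm}}

\begin{lemma}\label{lem:quadratic}
Let $g$ be a standard Gaussian vector over $\F$. Let $a$ be an element of a Hilbert space and $L$ a linear map into it. Suppose that $Q=\|a+Lg\|^2$ has mean $1$.
\begin{enumerate}[(a)]
\item If $\|L\|_2^2\le|L|^2/\nu$ for an integer $\nu\ge1$, then $\E Q^{-p}\le\E(\chi_\nu^2/\nu)^{-p}$ for all $p>0$. The right side is at most $1+C_p/\nu$ when $\nu\ge4p$.
\item If $\|L\|_2^2\le\theta$, then $\E Q^p\le1+C_p\theta$ for $p=-1/4$ and for $p\ge2$.
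\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that everything is real. Indeed, writing a complex $g$ in real coordinates preserves $|L|$ and does not increase $\|L\|_2$. By the singular value decomposition,
\[
Q=a_0^2+\sum_{i\ge1}(a_i+\sqrt{\mu_i}\,g_i)^2,\qquad \ell:=\sum_{i\ge1}\mu_i=|L|^2,\qquad\sum_{i\ge0}a_i^2=1-\ell .
\]
If $\ell=0$ then $Q=1$ and the bounds on its moments are clear, so let $\ell>0$.

(a) For $s>0$ put $y=2s/\nu$, so that $2s\mu_i\le y\ell$. By concavity, $\log(1+2s\mu_i)\ge(\nu\mu_i/\ell)\log(1+y\ell)$. Hence
\begin{align*}
-\log\E e^{-sQ}&=sa_0^2+\sum_{i\ge1}\left(\frac12\log(1+2s\mu_i)+\frac{sa_i^2}{1+2s\mu_i}\right)\\
&\ge\frac\nu2\left(\log(1+y\ell)+\frac{y(1-\ell)}{1+y\ell}\right)\ge\frac\nu2\log(1+y).
\end{align*}
The last step is $\log(1+t)\le t$ with $t=y(1-\ell)/(1+y\ell)$. So $\E e^{-sQ}\le\E e^{-s\chi^2_\nu/\nu}$. Integrating against $s^{p-1}/\Gamma(p)$ gives the comparison. Finally,
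\[
\E(\chi^2_\nu/\nu)^{-p}=(\nu/2)^p\,\Gamma(\nu/2-p)/\Gamma(\nu/2)=1+O_p(1/\nu)\qquad(\nu\ge4p).
\]

(b) We have $\operatorname{Var}Q=\sum_i(2\mu_i^2+4a_i^2\mu_i)\le4\theta$. All $L^t$ norms with $1\le t<\infty$ are equivalent on Gaussian polynomials of degree at most two, with constants independent of the dimension \cite{Janson}. Hence $(\E(Q-1)^8)^{1/4}\le C\theta$, and the positive moments of $Q$ are bounded. Also $\E Q^{-1/3}$ is bounded, by (a) with $\nu=1$. For all $x>0$,
\[
x^p\le1+p(x-1)+C_p(x-1)^2(1+x^p).
\]
Put $x=Q$ and take expectations. By H\"older's inequality,
\[
\E(Q-1)^2Q^p\le(\E(Q-1)^8)^{1/4}(\E Q^{4p/3})^{3/4}\le C_p\theta ,
\]
which finishes the proof.
\end{proof}

\begin{lemma}[\cite{BGKSc} for $\F=\C$; \cite{BGKSr,JSS} for $\F=\R$]\label{lem:gap}
There is $C=C(B)$ such that with probability $1-o(1)$, uniformly in $A$, the eigenvalues of $M=A+G$ are at least $d^{-C}$ apart, and $M$ has an eigenvector matrix with condition number at most $d^C$.
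\end{lemma}

\begin{thebibliography}{99}

\bibitem{Aug} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, N.~Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

\bibitem{BGKSr} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, N.~Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.

\bibitem{BGKSc} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.

\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, D.~Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.

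\bibitem{CW} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{CEMMU} C.~Chen, E.~N.~W.~Epperly, M.~W.~Mahoney, R.~A.~Meyer, J.~Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

\bibitem{CZ} K.~Chen, Z.~Zhang. The empirical spectral distribution of i.i.d.\ random matrices with random perturbations. arXiv:2410.21919, 2024.

\bibitem{CGT} T.~Chen, A.~Greenbaum, T.~Trogdon. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. arXiv:2303.02042, 2023.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM} 71, 2024.

\bibitem{Childs} A.~M.~Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

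\bibitem{DMMM} M.~Derezi\'nski, M.~W.~Mahoney, R.~A.~Meyer, C.~Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.

\bibitem{Edelman} A.~Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. \emph{J. Multivariate Anal.} 60, 1997.

\bibitem{EKS} A.~Edelman, E.~Kostlan, M.~Shub. How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.} 7, 1994.

\bibitem{JSS} V.~Jain, A.~Sah, M.~Sawhney. On the real Davies' conjecture. \emph{Ann. Probab.} 49, 2021.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Jia} Z.~Jia. Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems. \emph{Linear Algebra Appl.} 259, 1997.

\bibitem{Kui} A.~B.~J.~Kuijlaars. Which eigenvalues are found by the Lanczos method? \emph{SIAM J. Matrix Anal. Appl.} 22, 2000.

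\bibitem{NS} N.~Nisan, M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.

\bibitem{SER} M.~Simchowitz, A.~El Alaoui, B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

\bibitem{Tao} T.~Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. \emph{Probab. Theory Related Fields} 155, 2013.

\bibitem{TV} T.~Tao, V.~Vu, with an appendix by M.~Krishnapur. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38, 2010.

\end{thebibliography}

\end{document}
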